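# Convergence Analysis of a Fixed-Parameter Accelerated Proximal Point Algorithm with Geometric Feasibility for Linearly Constrained Convex Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a proper lower semicontinuous convex function subject to $m$ linear equations. We present an accelerated proximal point algorithm whose subproblems all have the same penalty and the same proximal parameter. If the problem is feasible, then after $k$ exactly solved subproblems the objective exceeds its value at any given feasible point by at most $O(1/k^2)$, and the constraint violation is $O(2^{-ck/m})$ with an absolute constant $c>0$. No constraint qualification is needed. If a KKT solution exists, the iterates converge to one. The absolute objective error is then $O(m/k^2)$, uniformly in the number of variables, and $o(1/k^2)$ on each problem. For $m\ge2$, the exponent $k/m$ is optimal up to a constant factor among deterministic methods whose outputs have finite objective value. The bounds count subproblems only. The algorithm also computes centers of gravity in $\mathbb R^m$.

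## 1. Introduction

The proximal point algorithm (PPA) goes back to Martinet [1] and Rockafellar [2, 3]. For a convex function $f$ it reads
$$x_{k+1}=\arg\min_x\Big\{f(x)+\frac1{2\beta_k}\|x-x_k\|^2\Big\}.\tag{1}$$
Güler [4] proved the rate $O(1/\sum_{j<k}\beta_j)$. Building on Nesterov's acceleration [5], he then obtained [6]
$$f(x_k)-f^*=O\Big(\big(\textstyle\sum_{j<k}\sqrt{\beta_j}\big)^{-2}\Big).\tag{2}$$
The gain is that $O(1/k^2)$ holds with a constant $\beta_k$, so the subproblems do not become harder. This order is optimal [7].

This paper concerns the problem
$$(P)\qquad \min_{x\in\mathbb R^n}f(x)\quad\text{s.t.}\quad Ax=b,\tag{3}$$
where $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex, and $A\in\mathbb R^{m\times n}$ with $m\ge 1$. Its optimal value is $f^*$. With $\mathcal L_\sigma(x,\lambda)=f(x)-\lambda^\top(Ax-b)+\frac\sigma2\|Ax-b\|^2$, the counterpart of (1) is
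$$\mathcal P(y,\lambda)=\arg\min_x\Big\{\mathcal L_\sigma(x,\lambda)+\frac1{2\beta}\|x-y\|^2\Big\}.\tag{4}$$

Lu and Wei [8] extended Güler's scheme to (P) with a fixed penalty $\sigma$. For a feasible starting point and a bounded solution set, they state convergence to a KKT solution and the one-sided estimate $\mathcal L_\sigma(x_{k+1},\tilde\lambda_k)-f^*\le O(1/k^2)$. They assume that their weights satisfy $\alpha_k\ge\underline\alpha>0$. Their recursions $\alpha_k^2=ca_{k+1}\beta_k$ and $a_{k+1}=(1-\alpha_k)a_k$ then force $\beta_k$ to grow geometrically.

Other accelerated methods also strengthen the subproblem. Ke and Ma [9] omit the proximal term. Xu [10] and Boţ et al. [11] use a growing penalty. For differentiable $f$, He et al. [12] recently proved convergence of the iterates and $o(1/k^2)$ rates for the objective and the constraints, with a penalty of order $k^2$. Iteration-dependent parameters can give even faster rates [13]. With both parameters fixed, Kim [14] obtained a residual of order $1/k$, which is optimal for general monotone operators [15].

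A second line of work applies cutting planes to the multiplier. Lee et al. [16, Section 11.4] obtain geometric convergence for a linear objective over a convex set, where a projection oracle supplies proximal steps of every size. For smooth or composite problems, Xu [17] reaches accuracy $\epsilon$ with $m\epsilon^{-1/2}$ gradient evaluations, multiplied by powers of $\log(1/\epsilon)$; see also Gladin et al. [18]. Fomin and Gasnikov [19] showed that such schemes do not need accurate inner solves. These works are the closest to ours in method. As in [19], we count oracle calls and treat centers of gravity as free.

Here $\sigma>0$ and $\beta>0$ are arbitrary and fixed. A *call* returns the point (4) and the value of $f$ there, and $k$ is the number of calls. Our results are as follows.

1. If (P) is feasible, the objective excess over any feasible point is $O(1/k^2)$, and at the same iterates the constraint violation is $O(2^{-ck/m})$. No multiplier, error bound or feasible starting point is required.
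2. If a KKT solution exists, the iterates converge to one and $|f(x_k)-f^*|=o(1/k^2)$. In normalized units, objective error $\epsilon$ and violation $\delta$, both at most $1/2$, are reached within $O(\sqrt{m/\epsilon}+m\log(1/\delta))$ calls. The two costs add, and the first has no logarithmic factor.
3. For $m\ge2$, no deterministic method with outputs in $\operatorname{dom}f$ improves the exponent $k/m$ by more than a constant factor.

The construction borrows estimate functions from [5, 6], the center of gravity method of Levin and Newman (see [20]), level sets of a bundle model from [21], and the relative error criterion of Solodov and Svaiter [22]. The lower bound uses the resisting oracle technique of [20].

Section 2 presents the algorithm. Section 3 proves global convergence. Section 4 gives the rates and the lower bound, and Section 5 concludes.

## 2. A Fixed-Parameter Accelerated PPA for Constrained Convex Optimization

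Substitute $x=\sqrt\beta\,\tilde x$ and $\lambda=\sqrt\sigma\,\tilde\lambda$, and multiply the constraint by $\sqrt\sigma$. Function values do not change, so we take $\sigma=\beta=1$ in all constructions and proofs. Write
$$r(x)=Ax-b,\qquad \phi=f+\tfrac12\|r\|^2,\qquad L(x,\lambda)=\phi(x)-\lambda^\top r(x).$$
A call $x^+=\mathcal P(y,\lambda)$ provides the affine minorant
$$\ell^+(x)=L(x^+,\lambda)+(y-x^+)^\top(x-x^+)\le L(x,\lambda).\tag{5}$$

A *certificate* is a tuple $(u,\omega,\mu,\ell)$ in which $\omega\ge\phi(u)$ is real and $\ell\le L(\cdot,\mu)$ is affine. Convex combinations of certificates are certificates. Put
$$\hat z=(u,\mu),\qquad \eta=(\nabla\ell,\,r(u)),\qquad \varepsilon=\omega-\mu^\top r(u)-\ell(u)\ge0 .$$
For every $z=(x,\lambda)$,
$$L(u,\lambda)-L(x,\mu)\le\omega-\lambda^\top r(u)-\ell(x)=\varepsilon+\langle\eta,\hat z-z\rangle.\tag{6}$$

We use calls to simulate a proximal step with center $w=(p,\nu)$ and large parameters $B$ and $\Sigma$. Define
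$$\begin{aligned}
Q(u,\omega;\lambda)&=\omega-\lambda^\top r(u)+\tfrac1{2B}\|u-p\|^2-\tfrac1{2\Sigma}\|\lambda-\nu\|^2,\\
U(u,\omega)&=\max_\lambda Q(u,\omega;\lambda)=\omega-\nu^\top r(u)+\tfrac\Sigma2\|r(u)\|^2+\tfrac1{2B}\|u-p\|^2,
\end{aligned}$$
and write $Q(x;\lambda)=Q(x,\phi(x);\lambda)$. The pair $(\mu,\ell)$ gives the quadratic estimate function
$$\Gamma(x)=\ell(x)+\tfrac1{2B}\|x-p\|^2-\tfrac1{2\Sigma}\|\mu-\nu\|^2=V+\tfrac1{2B}\|x-v\|^2\le Q(x;\mu),\tag{7}$$
where
$$v=p-B\nabla\ell,\qquad V=\ell(p)-\tfrac B2\|\nabla\ell\|^2-\tfrac1{2\Sigma}\|\mu-\nu\|^2.$$
Expanding the squares shows that the *gap* of the certificate is
$$\Delta:=U(u,\omega)-V=\varepsilon+\tfrac1{2B}\|u+B\nabla\ell-p\|^2+\tfrac1{2\Sigma}\|\mu+\Sigma r(u)-\nu\|^2.\tag{8}$$
Let $x^\circ$ minimize the strongly convex function $U(x,\phi(x))$, with value $U^\circ$. Strong convexity and $\Gamma(x^\circ)\le U^\circ$ give
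$$V\le U^\circ\le U(u,\omega),\qquad \|u-x^\circ\|^2\le2B\Delta,\qquad\|v-x^\circ\|^2\le2B\Delta.\tag{9}$$

The algorithm stores a pair $(\mu,\ell)$ and a finite set $\mathcal S\subset\operatorname{epi}\phi$. Let
$$h(\lambda)=\min_{(u',\omega')\in\mathcal S}Q(u',\omega';\lambda),\qquad M=\max_\lambda h(\lambda).$$
The function $h$ is strongly concave. The current $(u,\omega)$ is always a minimizer of $U$ on $\operatorname{conv}\mathcal S$. By (9) and the minimax theorem, $V\le U(u,\omega)\le M$.

**A phase.** The data are $q\ge2$, $B=mq^2$ and a number $G\ge M-V$. Put $t=G/(4q)$ and $\theta=1/(mq)$. While $M-V>G/2$, repeat the following.

(a) Let $\lambda$ be the center of gravity of $K=\{h\ge M-t\}$.

(b) Put $y=(1-1/q)u+v/q$. Call $x^+=\mathcal P(y+(p-y)/B,\lambda)$, and let $\ell^+$ be the minorant (5) of this call.

(c) If $Q(x^+;\lambda)\le M-t$, add $(x^+,\phi(x^+))$ to $\mathcal S$ (a *cut*). Otherwise replace $(\mu,\ell)$ by $(1-\theta)(\mu,\ell)+\theta(\lambda,\ell^+)$ (an *averaging step*).

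**Lemma 1.** *An averaging step increases $V$ by at least $\theta G/4$. Hence, for integer $q$, a phase has at most $2mq$ averaging steps.*

*Proof.* Let $\Gamma^+$ be the function (7) built from $(\lambda,\ell^+)$. Its gradient at $x^+$ is $g=(1-1/B)(y-x^+)$, so
$$T(x):=Q(x^+;\lambda)+g^\top(x-x^+)\le\Gamma^+(x)\le Q(x;\lambda).$$
In an averaging step $T(y)\ge M-t+\|g\|^2$. Also $T(u)\le U(u,\omega)\le M$. Therefore
$$T(v)=qT(y)-(q-1)T(u)\ge M-G/4+q\|g\|^2 .$$
Since $-\|\mu-\nu\|^2$ is concave in $\mu$, the new estimate function is at least $(1-\theta)\Gamma+\theta T$. Its minimum is thus at least
$$(1-\theta)V+\theta T(v)-\frac{B\theta^2}{2(1-\theta)}\|g\|^2\ \ge\ V+\theta\Big(M-V-\frac G4\Big)\ \ge\ V+\frac{\theta G}4 ,$$
where we used $B\theta=q$ and $\theta\le1/2$. As $M$ does not increase, $2mq$ such steps bring $M-V$ down to at most $G/2$. ∎

For cuts we use two facts. Grünbaum's theorem [23] states that a half-space whose boundary contains the center of gravity of a convex body contains at most the fraction $1-1/e$ of its volume. Next, concavity and a homothety about the maximizer of $h$ give
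$$\operatorname{vol}\{h\ge M-a'\}\le(a'/a)^m\operatorname{vol}\{h\ge M-a\}\qquad(0<a\le a').\tag{10}$$

**Lemma 2.** *After $N$ cuts in a phase, $\operatorname{vol}K$ is at most $e^{8mq-2N/5}$ times its value at the start of the phase.*

*Proof.* Averaging steps do not change $K$. Let a cut produce $h^+$, $M^+$ and $K^+$, and put $\delta=(M-M^+)/t\ge0$.

Suppose $\delta\le1/2$. The set $K'=\{h^+\ge M-t\}$ lies in $K$. Since $h^+(\lambda)\le M-t<M^+$, concavity shows that $\lambda$ is not an interior point of $K'$. Hence $\operatorname{vol}K'\le(1-1/e)\operatorname{vol}K\le e^{-2/5}\operatorname{vol}K$. By (10) for $h^+$,
$$\operatorname{vol}K^+\le(1-\delta)^{-m}\operatorname{vol}K'\le e^{2m\delta}\operatorname{vol}K'.$$

Suppose $\delta>1/2$. Then $K^+\subset\{h\ge M-(1+\delta)t\}$, and (10) gives $\operatorname{vol}K^+\le e^{m\delta}\operatorname{vol}K\le e^{2m\delta-1/2}\operatorname{vol}K$.

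In both cases $\operatorname{vol}K^+\le e^{2m\delta-2/5}\operatorname{vol}K$. Since $M\ge V$ and $V$ does not decrease, $M$ falls by at most $G$ during the phase. So the numbers $\delta$ sum to at most $G/t=4q$. ∎

Put $q_j=2^j$ and $B_j=mq_j^2$. The next procedure raises $B$ gradually and keeps all its cuts.

**Procedure $\mathrm R(w,s,\Sigma)$**, for an integer $s\ge1$ and $B_s\le\Sigma\le4^{q_s}B_s$.

(i) Starting from $(x^0,\lambda^0)=w$, compute $x^i=\mathcal P(x^{i-1},\lambda^{i-1})$ with minorant $\ell^i$, and $\lambda^i=\lambda^{i-1}-r(x^i)$, for $i=1,\dots,m$. Let $(u,\omega,\mu,\ell)$ be the average of the certificates $(x^i,\phi(x^i),\lambda^{i-1},\ell^i)$. Define $\varrho(w)\ge0$ and $G_0$ by
$$16\varrho(w)^2=m\varepsilon+\|\hat z-w\|^2+m^2\|\eta\|^2,\qquad G_0=16\Sigma\varrho(w)^2/m^2.\tag{11}$$
Set $\mathcal S=\{(u,\omega)\}$ and $G=G_0$.

(ii) Run $10q_s$ phases with $q=q_1$, halving $G$ after each.

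(iii) For $j=2,\dots,s$, add $\frac32B_{j-1}\|\nabla\ell\|^2$ to $G$, and then run $8$ phases with $q=q_j$, halving $G$ after each.

(iv) Return the current certificate.

Every phase starts with $M-V\le G$. Indeed, for $m\le B\le\Sigma$, (8) shows that the certificate from (i) satisfies
$$\Delta\le\varepsilon+\|\hat z-w\|^2/m+\Sigma\|\eta\|^2\le G_0 .\tag{12}$$
Passing from $B_{j-1}$ to $B_j$ does not increase $h$, and it lowers $V$ by exactly the amount added to $G$.

**Fixed-parameter accelerated PPA (F-APPA).**

*Step 0.* Choose any $x_0\in\mathbb R^n$. Let $w_1=(x_0,0)$ and $s=1$. Write $\varrho_0=\varrho(w_1)$; this number is found during the first run of R.

*Step 1.* Run $\mathrm R(w_s,s,B_s)$. With the vector $\eta_s$ of the returned certificate, set
$$w_{s+1}=(p_{s+1},\nu_{s+1})=w_s-B_s\eta_s .$$

*Step 2.* Let $\Sigma_s=4^{q_s}B_s$. Run $\mathrm R((p_{s+1},0),s,\Sigma_s)$ and $\mathrm R(w_1,s,\Sigma_s)$. Denote the returned points by $u_s'$ and $u_s''$, and the corresponding values of $\Psi=\omega+\frac{\Sigma_s}2\|r(u)\|^2$ by $\Psi_s'$ and $\Psi_s''$.

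*Step 3.* Set $u_s=u_s'$ if
$$\Psi_s'\le\Psi_s''+\frac{\varrho_0^2}{4B_s}\qquad\text{and}\qquad\|r(u_s')\|\le\frac{2^{-q_s}\varrho_0}{B_s}.\tag{13}$$
Otherwise set $u_s=u_s''$. Increase $s$ by one and return to Step 1.

Let $C_0=13200$. For $k\ge C_0m$, let $s$ be the largest integer with $6600\,mq_s\le k$, and define $(x_k,\lambda_k)=(u_s,\nu_{s+1})$. Lemma 5 will show that this pair is available after at most $k$ calls. By the choice of $s$,
$$q_s\ge k/(C_0m),\qquad 1/B_s\le C_0^2m/k^2.\tag{14}$$

**Remark 1.** The numbers $B$ and $\Sigma$ appear only in the models. Every subproblem has the original $\sigma$ and $\beta$. The algorithm needs neither a target accuracy nor a bound on a solution.

**Remark 2.** If $\beta\sigma\|A\|^2<1$, one may run F-APPA in the variable $(I-\beta\sigma A^\top A)^{1/2}x$. Each call is then one evaluation of the ordinary proximal mapping of $\beta f$.

## 3. Global Convergence

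**Assumption 1.** There is a *feasible point*, that is, a point $\bar x\in\operatorname{dom}f$ with $A\bar x=b$.

**Assumption 2.** There is a KKT solution $z^*=(x^*,\lambda^*)$, that is, $Ax^*=b$ and $A^\top\lambda^*\in\partial f(x^*)$.

Assumption 2 implies Assumption 1. It also gives
$$f(x)\ge f^*+\lambda^{*\top}r(x)\qquad\text{for all }x.\tag{15}$$

**Lemma 3.** *If $z^*$ is a KKT solution, then $\varrho(w)\le\|w-z^*\|$.*

*Proof.* Put $D=\|w-z^*\|$ and $z^i=(x^i,\lambda^i)$. The $i$th certificate in (i) has $\varepsilon^i=0$, $\eta^i=z^{i-1}-z^i$ and $\hat z^i=z^i+(0,r(x^i))$. The vector $\eta^i$ belongs to the value at $z^i$ of the monotone operator $(x,\lambda)\mapsto(\partial f(x)-A^\top\lambda,\,r(x))$. Hence
$$\|z^i-z^*\|^2+\|\eta^i\|^2\le\|z^{i-1}-z^*\|^2.$$
It follows that $\sum_i\|\eta^i\|^2\le D^2$ and $m\|\eta\|=\|z^0-z^m\|\le2D$. Also $\|\hat z^i-z^*\|^2\le2D^2$, so $\|\hat z-w\|^2\le(1+\sqrt2)^2D^2\le6D^2$. For every $z$,
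$$2\langle\eta^i,\hat z^i-z\rangle\le\|z^{i-1}-z\|^2-\|z^i-z\|^2+\|\eta^i\|^2 .$$
The middle expression in (6) is affine in the certificate. Summing over $i$ at $z=\hat z$ therefore gives $2m\varepsilon\le7D^2$. By (11), $16\varrho(w)^2\le(3.5+6+4)D^2$. ∎

**Lemma 4.** *Let $\Sigma\ge m$ and $G>0$, and let $\mathcal S$ have at most $N+1$ elements. Then*
$$\operatorname{vol}\{h\ge V-G\}\ge\Big(\frac{4Gm}{N+m+1}\Big)^{m/2}.\tag{16}$$
*Consequently, every phase of R terminates.*

*Proof.* Let $\lambda^\circ=\nu-\Sigma r(x^\circ)$. The optimality condition for $x^\circ$ says that it minimizes $Q(\cdot;\lambda^\circ)$, with value $U^\circ$. This function remains convex after subtracting $\frac12\|A(x-x^\circ)\|^2$. So, with $a=A(x-x^\circ)$,
$$Q(x;\lambda^\circ+\xi)=Q(x;\lambda^\circ)-\xi^\top a-\frac{\|\xi\|^2}{2\Sigma}\ \ge\ U^\circ+\frac12\|a\|^2-\xi^\top a-\frac{\|\xi\|^2}{2\Sigma}.$$
Form a matrix $H$ whose rows are the $m$ coordinate vectors and the vectors $a/\|a\|$ of the elements of $\mathcal S$ with $a\ne0$. If $\|H\xi\|_\infty\le\sqrt G$, then
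$$h(\lambda^\circ+\xi)\ge U^\circ-G/2-mG/(2\Sigma)\ge V-G.$$

Vaaler's theorem [24] states that the section of $[-\frac12,\frac12]^{N'}$ by an $m$-dimensional linear subspace has $m$-dimensional volume at least $1$. We apply it to the range of $H$, as in [25]. The set of the above $\xi$ then has volume at least $(4G)^{m/2}\det(H^\top H)^{-1/2}$. Since $\det(H^\top H)\le(\operatorname{tr}(H^\top H)/m)^m\le((N+m+1)/m)^m$, we obtain (16).

During a phase $\{h\ge V-G\}\subset\{h\ge M-2G\}$. By (10) and (16), $\operatorname{vol}K$ decays at most polynomially in the number of cuts. By Lemma 2 it decays geometrically, so there are finitely many cuts. Lemma 1 bounds the other steps. A phase with $G=0$ is empty. ∎

**Lemma 5.** *The procedure $\mathrm R(w,s,\Sigma)$ makes at most $1100\,mq_s$ calls. The gap of its output for the parameters $(B_s,\Sigma)$ satisfies*
$$2B_s\Delta\le\tfrac13\|u-p\|^2+4^{-q_s}\varrho(w)^2.\tag{17}$$

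*Proof.* If $\varrho(w)=0$, then $G$ stays zero, all phases are empty and $\Delta=0$. Assume $\varrho(w)>0$.

*Accuracy.* Let $d_j=\|x^\circ-p\|$ for $B=B_j$. Adding the inequalities that express the minimality of $x^\circ$ for two values of $B$ shows that $d_j$ is nondecreasing. Let $G_j$ be the value of $G$ after the last halving with $q=q_j$, and put $E_j=2B_jG_j$. Since $q_s^2\le2^{q_s}$, we have $\Sigma/m\le8^{q_s}$. Hence
$$E_1=128\cdot2^{-10q_s}(\Sigma/m)\varrho(w)^2\le\tfrac18\,4^{-q_s}\varrho(w)^2.$$
When $G=G_j$, (9) gives $B_j^2\|\nabla\ell\|^2=\|v-p\|^2\le2d_j^2+2E_j$. Thus
$$E_{j+1}=2^{-8}\cdot8B_j\big(G_j+\tfrac32B_j\|\nabla\ell\|^2\big)\le2^{-8}(24d_j^2+28E_j).$$
By induction,
$$E_s\le d_s^2/8+E_1.\tag{18}$$
For the output, (9) gives $d_s^2\le2\|u-p\|^2+2E_s$. So $E_s\le\frac13\|u-p\|^2+\frac43E_1$, which proves (17).

We also need a bound on $G_s$. Apply (9) and (12) to the certificate from (i) with $B=B_s$. That certificate has $B_s\|\nabla\ell\|^2\le G_0$, so $d_s\le(\sqrt2+1)\sqrt{B_sG_0}$. Then (18) gives $G_s\le\frac38G_0+G_1\le G_0$.

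*Number of calls.* The values of $q$ over all phases sum to at most $20q_s+16q_s=36q_s$. By Lemma 1 there are at most $72\,mq_s$ averaging steps. To count the cuts, consider
$$W=G^{-m}\operatorname{vol}\{h\ge V-G\}.$$
Take a phase with $N'$ cuts and initial value $W$. At its start $\operatorname{vol}K\le G^mW$. Let $h$, $M$ and $K$ refer to its end. Let a superscript $+$ mark the values at the start of the next phase, or on return. Then $h^+\le h$ and $M-V^+\le G^+$, so
$$\{h^+\ge V^+-G^+\}\subset\{h\ge M-2G^+\}.$$
By (10), the right-hand set has volume at most $(8qG^+/G)^m\operatorname{vol}K$. Lemma 2 now gives
$$W^+\le(8q)^me^{8mq-2N'/5}\,W\le e^{10mq-2N'/5}\,W.\tag{19}$$

Let $mX$ be the total number of cuts. Initially $\{h\ge V-G\}$ lies in a ball of radius $\sqrt{4\Sigma G_0}$. The unit ball has volume at most $(2\pi e/m)^{m/2}$, so initially $W\le(8\pi e\,8^{q_s}/G_0)^{m/2}$. On return, (16) and $G_s\le G_0$ give $W\ge(4/((X+2)G_0))^{m/2}$. Multiplying the inequalities (19), we get
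$$\tfrac25X\le360q_s+\tfrac12\ln\big(2\pi e\,8^{q_s}(X+2)\big).$$
Since $\frac12\ln(X+2)\le X/50+2$ and $q_s\ge2$, it follows that $0.38X\le363q_s$, so $X\le956q_s$. The number of calls is at most $m+72mq_s+956mq_s\le1100\,mq_s$. ∎

In particular, the first $s$ passes through Steps 1–3 use fewer than $6600\,mq_s$ calls.

**Lemma 6.** *Let $u$ and $\Psi$ come from $\mathrm R((p,0),s,\Sigma_s)$. For every feasible point $\bar x$,*
$$\Psi+\frac{\|u-p\|^2}{3B_s}\le f(\bar x)+\frac{\|p-\bar x\|^2+4^{-q_s}\varrho(p,0)^2}{2B_s}.\tag{20}$$
*If $(x^*,\lambda^*)$ is a KKT solution, then $\Psi\ge f^*-\|\lambda^*\|^2/\Sigma_s$ and*
$$\frac{\Sigma_s}4\|r(u)\|^2+\frac{\|u-p\|^2}{3B_s}\le\frac{\|p-x^*\|^2+2\cdot4^{-q_s}\|\lambda^*\|^2}{B_s}.\tag{21}$$

*Proof.* We have $\Psi+\|u-p\|^2/(2B_s)=V+\Delta$. By (7), $V\le f(\bar x)+\|p-\bar x\|^2/(2B_s)$. So (17) gives (20).

By (15) and Young's inequality,
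$$\Psi\ge f(u)+\tfrac{\Sigma_s}2\|r(u)\|^2\ge f^*+\tfrac{\Sigma_s}4\|r(u)\|^2-\|\lambda^*\|^2/\Sigma_s.$$
Insert this in (20) with $\bar x=x^*$. Lemma 3 gives $\varrho(p,0)^2\le\|p-x^*\|^2+\|\lambda^*\|^2$, and (21) follows. ∎

**Theorem 1.** *Under Assumption 2, the sequence $(x_k,\lambda_k)$ of F-APPA converges to a KKT solution. Moreover, $u_s=u_s'$ for all large $s$, and $\Psi_s'\le f^*+o(1/B_s)$.*

*Proof.* Let $\hat z_s$, $\eta_s$, $\varepsilon_s$ and $\Delta_s$ belong to the certificate of Step 1, and let $z^*$ be any KKT solution. By (8), (17) and Lemma 3,
$$2B_s\varepsilon_s+\|\hat z_s-w_{s+1}\|^2=2B_s\Delta_s\le\tfrac13\|\hat z_s-w_s\|^2+4^{-q_s}\|w_s-z^*\|^2.\tag{22}$$
By (15), the left side of (6) is nonnegative at $z=z^*$. Hence
$$\begin{aligned}0&\le2B_s\varepsilon_s+2\langle w_s-w_{s+1},\hat z_s-z^*\rangle\\&=2B_s\Delta_s+\|w_s-z^*\|^2-\|w_{s+1}-z^*\|^2-\|\hat z_s-w_s\|^2 .\end{aligned}$$
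Together with (22), this yields
$$\|w_{s+1}-z^*\|^2\le(1+4^{-q_s})\|w_s-z^*\|^2-\tfrac23\|\hat z_s-w_s\|^2.$$
Since $\sum_s4^{-q_s}<\infty$, the distance $\|w_s-z^*\|$ converges and $\hat z_s-w_s\to0$. Then (22) gives $\varepsilon_s\to0$ and $\eta_s\to0$.

Let $(x_\infty,\lambda_\infty)$ be a cluster point of $w_s$. By (6) and lower semicontinuity, $L(x_\infty,\lambda)\le L(x,\lambda_\infty)$ for all $x\in\operatorname{dom}f$ and all $\lambda$. Thus $r(x_\infty)=0$ and $x_\infty$ minimizes $L(\cdot,\lambda_\infty)$. So the cluster point is a KKT solution. Taking it as $z^*$ shows that $w_s\to(x_\infty,\lambda_\infty)$.

Apply Lemma 6 with this solution. Since $p_{s+1}\to x_\infty$, (21) gives $u_s'\to x_\infty$ and $\|r(u_s')\|=o(2^{-q_s}/B_s)$. The numbers $\varrho(p_{s+1},0)$ are bounded by Lemma 3, so (20) gives $\Psi_s'\le f^*+o(1/B_s)$. Lemma 6 also gives $\Psi_s''\ge f^*-o(1/B_s)$.

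If $\varrho_0>0$, the test (13) therefore holds for all large $s$. If $\varrho_0=0$, then $w_s=w_1$, $u_s'=u_s''=x_0$ and $r(x_0)=0$, so (13) always holds. ∎

## 4. The Convergence Rate of F-APPA

We state the main result in the original units. The number $\varrho_0$ is the one computed for the normalized problem from the first $m$ calls.

**Theorem 2.** *Let $\sigma,\beta>0$ be fixed and let $k\ge C_0m$.*

*(1) Under Assumption 1, for every feasible point $\bar x$,*
$$f(x_k)-f(\bar x)\le\frac{C_0^2\,m}{2k^2}\Big(\frac{\|x_0-\bar x\|^2}\beta+\varrho_0^2\Big),\qquad\|Ax_k-b\|=O\big(2^{-k/(C_0m)}\big).\tag{23}$$
*The constant in the second estimate depends on the problem, on $\sigma$ and $\beta$, and on $x_0$.*

*(2) Under Assumption 2, let $D^2=\|x_0-x^*\|^2/\beta+\|\lambda^*\|^2/\sigma$. Then*
$$|f(x_k)-f^*|\le\frac{C_0^2\,mD^2}{k^2},\qquad\sqrt\sigma\,\|Ax_k-b\|\le\frac D{2m}\,2^{-k/(C_0m)}.\tag{24}$$
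*In addition, $|f(x_k)-f^*|$ and $|\mathcal L_\sigma(x_k,\lambda_k)-f^*|$ are $o(1/k^2)$.*

*Proof.* (1) In either case of Step 3, $f(u_s)\le\Psi_s''+\varrho_0^2/(4B_s)$. By (20),
$$f(u_s)-f(\bar x)\le\frac{\|x_0-\bar x\|^2+\varrho_0^2}{2B_s}.\tag{25}$$
Now (14) gives the first estimate.

Take any affine minorant $f(x)\ge a+g^\top(x-x_0)$. Then
$$f(u_s'')+\frac{\|u_s''-x_0\|^2}{3B_s}\ge a-\tfrac34B_s\|g\|^2.$$
By (20), $\Sigma_s\|r(u_s'')\|^2=O(B_s)$, so $\|r(u_s'')\|=O(2^{-q_s})$. If $u_s'$ is selected, it satisfies such a bound by (13). The second estimate follows from (14).

(2) Lemma 3 gives $\varrho_0\le D$. By (21) with $p=x_0$, and by (13),
$$\|r(u_s)\|\le2^{1-q_s}D/B_s .$$
Since $B_s\ge4m$, this and (14) prove the second estimate in (24). By (15) and (25),
$$-D^2/B_s\le-\|\lambda^*\|\,\|r(u_s)\|\le f(u_s)-f^*\le D^2/B_s,$$
which proves the first.

For large $s$, Theorem 1 gives $f(u_s)\le\Psi_s'\le f^*+o(1/B_s)$. The lower bound $-\|\lambda^*\|\,\|r(u_s)\|$ is also $o(1/B_s)$. Finally, $\lambda_k$ is bounded, so $\mathcal L_\sigma(x_k,\lambda_k)-f(x_k)$ tends to zero geometrically. ∎

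Geometric feasibility gives a two-sided rate for many problems that have no multiplier. An example is the minimization of the first coordinate over the unit disk, with the second coordinate constrained to equal $1$.

**Corollary 1.** *If $f$ is semialgebraic and the solution set of (P) is nonempty and bounded, then $|f(x_k)-f^*|=O(1/k^2)$.*

*Proof.* The closed convex set $Y=\{x:f(x)\le f^*,\ \|r(x)\|\le1\}$ has the same recession cone as the solution set, so it is compact. Let
$$\psi(\tau)=\max\{f^*-f(x):x\in Y,\ \|r(x)\|\le\tau\}.$$
Compactness and lower semicontinuity give $\psi(\tau)\to\psi(0)=0$ as $\tau\downarrow0$. The function $\psi$ is semialgebraic, so the Łojasiewicz inequality [26, Section 2.6] gives $\psi(\tau)\le\kappa\tau^\gamma$ near $0$, for some $\kappa,\gamma>0$. For large $k$ we have $f^*-f(x_k)\le\psi(\|r(x_k)\|)$, and the right side decays geometrically by (23). The opposite bound is (23) with a solution as $\bar x$. ∎

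We now show that the feasibility estimate in (24) has the best possible form. A *deterministic method* knows $A$ and $b$ and makes $k$ calls. It chooses each query, and its output $\hat x$, as an arbitrary function of the earlier answers. One must require $f(\hat x)<\infty$, since otherwise any solution of $Ax=b$ would do.

**Theorem 3.** *Let $\sigma=\beta=1$ and $k\ge m\ge2$. Let $n=2k+2+m$, $A=[\,0\ \ I_m]$ and $b=0$. For every deterministic method there is a polytope with indicator function $f$ such that (P) has a KKT solution $(x^*,0)$ with $\|x^*\|\le1$, and*
$$f(\hat x)=+\infty\qquad\text{or}\qquad\|A\hat x-b\|\ge\frac1{2m}\,2^{-18k/m}.\tag{26}$$

*Proof.* Write $x=(\xi,\zeta)$ with $\zeta=Ax$. For an indicator function, (4) is the projection of a point determined by the query, in the norm $|x|_*^2=\|\xi\|^2+2\|\zeta\|^2$. Call this point $y_i$ for the $i$th query. Each query will create one vertex of the polytope, whose $\zeta$-part $\zeta_i$ is selected from a finite *menu* $\mathcal M_i\subset\mathbb R^m$.

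*The menus.* Let $d=m-1$. Divide the queries into consecutive rounds $t=0,\dots,T-1$ of length $d$, where $T=\lceil k/d\rceil$ and the last round may be shorter. Put
$$a_t=16^{-t-1}/\sqrt d,\qquad l_t=4^{-t-1}/\sqrt d,\qquad c_0=0\in\mathbb R^d.$$
In round $t$, describe $\zeta=(\zeta',\zeta'')\in\mathbb R^d\times\mathbb R$ by the linear coordinates
$$[\alpha,\gamma]=\big[\zeta'/a_t,\ (\zeta''+c_t^\top\zeta')/(a_tl_t)\big].$$
Let $\mathbf e_1,\dots,\mathbf e_d$ be the coordinate vectors of $\mathbb R^d$. The first menu of the round consists of the *upper* points $[\pm\mathbf e_j,1]$ and the *lower* points $[\pm\mathbf e_j,-5]$.

If an upper point $[\varsigma\mathbf e_j,1]$ with $\varsigma=\pm1$ is selected, remove both upper points of index $j$ for the rest of the round, and set $c_{t+1,j}=c_{t,j}-3\varsigma l_t$. Selecting a lower point changes nothing. For the indices not removed during the round, set $c_{t+1,j}=c_{t,j}$. Then
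$$\|c_T-c_t\|_\infty\le4l_t,\qquad\|c_t\|_\infty\le1/\sqrt d .\tag{27}$$

Every menu of round $t$ contains all lower points and at least one pair of upper points. Its convex hull therefore contains the pyramid $-5\le\gamma\le1-6\|\alpha\|_1$, and in particular the origin. In the same coordinates, the points of round $t+1$ have $\|\alpha\|_1=1/16$ and $|\gamma|\le(5/4+3)/16$. They lie in this pyramid. Thus the sets $\operatorname{conv}\mathcal M_i$ decrease with $i$, and all contain $0$.

By (27), the points of round $t$ have norm at most $\frac52a_t$. So, for a query $i$ in round $t$, the diameter of $\mathcal M_i$ is at most $\rho_i:=5a_t$.

*The answers.* At query $i$, choose a unit vector $e_i\in\mathbb R^{2k+2}$ orthogonal to $e_1,\dots,e_{i-1}$ and to the $\xi$-parts of $y_1,\dots,y_i$. Put
$$\xi_i=2\sum_{j\le i}\rho_je_j,\qquad Z_i(\zeta)=(\xi_{i-1}+\rho_ie_i,\ \zeta).$$
Let $z_1,\dots,z_{i-1}$ be the earlier vertices. Select $\zeta_i\in\mathcal M_i$ to minimize the $|\cdot|_*$-distance from $y_i$ to
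$$\Pi_i(\zeta)=\operatorname{conv}\{z_1,\dots,z_{i-1},Z_i(\zeta)\}.$$
Set $z_i=Z_i(\zeta_i)$. Answer with the projection $o_i$ of $y_i$ onto $\Pi_i(\zeta_i)$, and with the function value $0$.

After the output is announced, choose a unit vector $e_{k+1}$ orthogonal to $e_1,\dots,e_k$ and to the $\xi$-parts of $y_1,\dots,y_k$ and $\hat x$. Let
$$x^*=(\xi_k+e_{k+1}/2,\ 0),\qquad\Pi=\operatorname{conv}\{z_1,\dots,z_k,x^*\},$$
and let $f$ be the indicator function of $\Pi$. Then $(x^*,0)$ is a KKT solution, and
$$\|x^*\|^2\le100d\sum_ta_t^2+\tfrac14\le\tfrac{100}{255}+\tfrac14<1.$$

*Consistency.* We show that $o_i$ is the projection of $y_i$ onto $\Pi$. Put $n_i=y_i-o_i$. We need $\langle n_i,z-o_i\rangle_*\le0$ for $z\in\{z_1,\dots,z_k,x^*\}$. This already holds for $z_1,\dots,z_i$.

Let $\pi$ be the weight of $z_i$ when $o_i$ is written as a convex combination of $z_1,\dots,z_i$. We claim that
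$$\langle n_i,Z_i(\zeta)-o_i\rangle_*\le\pi\rho_i^2\qquad\text{for all }\zeta\in\operatorname{conv}\mathcal M_i.\tag{28}$$
The left side is affine in $\zeta$, so it suffices to take $\zeta\in\mathcal M_i$.

If $\pi=0$, then $o_i\in\Pi_i(\zeta)$. By the choice of $\zeta_i$, it is also the projection of $y_i$ onto $\Pi_i(\zeta)$, and (28) follows.

If $\pi>0$, then $\langle n_i,z_i-o_i\rangle_*=0$. The point $o_i+\pi(Z_i(\zeta)-z_i)$ lies in $\Pi_i(\zeta)$, so it is no closer to $y_i$ than $o_i$ is. Expanding the square gives
$$\langle n_i,Z_i(\zeta)-z_i\rangle_*\le\tfrac\pi2|Z_i(\zeta)-z_i|_*^2=\pi\|\zeta-\zeta_i\|^2\le\pi\rho_i^2 .$$
This proves (28).

Each of $z_{i+1},\dots,z_k,x^*$ has the form $Z_i(\zeta)+(\rho_ie_i+e,0)$, with $\zeta\in\operatorname{conv}\mathcal M_i$ and $e\in\operatorname{span}\{e_j:j>i\}$. By orthogonality, $\langle n_i,(\rho_ie_i+e,0)\rangle_*=-\pi\rho_i^2$. Adding this to (28) gives the required inequality.

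*The violation.* Suppose $\hat x\in\Pi$. Its $\xi$-part is orthogonal to $e_{k+1}$, so $x^*$ has weight zero in $\hat x$. Hence $A\hat x\in\operatorname{conv}\{\zeta_1,\dots,\zeta_k\}$.

Consider the linear functional $F(\zeta)=\zeta''+c_T^\top\zeta'$, whose norm is at most $\sqrt2$. By (27), an upper point selected in round $t$ has $F\le(1-3+1)a_tl_t$, and a lower point has $F\le(-5+4)a_tl_t$. So $F(\zeta_i)\le-64^{-T}/d$ for every $i$, and
$$\|A\hat x\|\ge64^{-T}/(\sqrt2\,d).$$
Since $T\le3k/m$, (26) follows. ∎

**Remark 3.** By scaling, Theorem 3 holds for all $\sigma$ and $\beta$ in the units of (24). For $m\ge2$ and $k\ge C_0m$, the best deterministic guarantee for $\sqrt\sigma\|A\hat x-b\|$, uniformly in $n$ and with $\hat x\in\operatorname{dom}f$, is therefore $(D/m)\,2^{-\Theta(k/m)}$. F-APPA attains it together with the order $k^{-2}$ for the objective, which cannot be improved uniformly even without constraints [7].

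## 5. Conclusions

Güler's $O(1/k^2)$ estimate extends to every feasible linearly constrained convex problem with both subproblem parameters held fixed. At the same iterates the constraint violation decreases geometrically. For $m\ge2$, its exponent has the optimal order among deterministic methods with outputs in $\operatorname{dom}f$. When a KKT solution exists, the iterates converge to one and the objective error is $o(1/k^2)$.

These results concern the number of exactly solved subproblems. The constants are large, exact centers of gravity are expensive to compute, and the multipliers queried in Step 2 can be exponentially large. We therefore make no claim of practical efficiency. Theorem 3 does not cover randomized methods, and it does not show that the factor $m$ in the objective bound is needed when $k$ is much larger than $m$. Inexact subproblems and cheaper centers are natural subjects for further work.
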